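\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\CD}{{\rm CD}}
\newcommand{\BRF}{\mathcal{BRF}}

\title{A Short Proof of Statistical Validity\\ for Subjective Probability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of deciding, from Bernoulli simulation output, which of finitely many systems satisfy constraints on probabilities when each constraint is checked against several thresholds. Kim, Andrad\'ottir, Kim, and Zhou (2026) give a sequential procedure for this task and prove that its decisions are simultaneously correct with probability at least $1-\alpha$. Their proof imports the gambler's ruin formula and then distinguishes cases according to the position of a system among the thresholds. This paper proves the same theorem from first principles, with one lemma and a union bound. Exchanging the simulated data with the procedure's dummy data pairs each wrong run with a more likely correct run, and the events on which a system is declared feasible are nested. The proof needs no absorption formula, no auxiliary thresholds, and no enumeration of configurations.
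\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider a decision maker who uses simulation to screen finitely many systems against upper limits on the probabilities of undesirable events. For example, she may compare staffing plans by the probability of overtime and the probability of a missed deadline, and ask which plans keep each of them below 1\%, 5\%, or 10\%. A replication reports whether each event occurred, so the data are Bernoulli. A constraint that is examined at several thresholds in this way is called subjective.

This question belongs to ranking and selection. For choosing the best Bernoulli population, \citet{BKS1968} and \citet{Tamhane1985} study sequential procedures based on random walks. For feasibility determination with normal data, \citet{Zhou2022} introduce subjective constraints and reuse one stream of observations for all thresholds. \citet{Kim2026} join these two lines of work in their procedure $\BRF^{(1)}$, which compares each system with dummy Bernoulli data under an odds-ratio indifference zone (IZ). Their main result, Theorem~2, is that the probability of correct decision is at least the nominal level $1-\alpha$. Theirs is the only proof of this theorem that we know. They describe the earlier conference version \citep{Kim2024} as treating one constraint and omitting detailed proofs.

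A second body of work bounds the errors of sequential rules by comparing the likelihoods of individual sample paths. \citet{Wald1945} does this for the sequential probability ratio test, and \citet{Girshick1946} compares two populations by interchanging their parameters. For a random walk between symmetric barriers, the interchange amounts to reflecting the path. Reflection also proves the theorem of \citet{Samuels1975} that the winner of a ruin game with equal fortunes is independent of its duration. \citet[proof of Lemma~3.2]{Evans2023} write out this pairing of paths, and \citet[proof of Corollary~14]{Infeld2015} does so with ties allowed.

In this paper, we use that classical pairing to give a shorter proof of the theorem of \citet{Kim2026}. The pairing is not ours. Neither is the insight that at most two thresholds per constraint matter, which is due to \citet{Zhou2022} for normal data and to \citet{Kim2026} in the present setting. Our contribution is the simplified argument: (i) one pairing bounds both kinds of error directly from the definition of the IZ; (ii) one identity between events covers every position of a system among the thresholds; and (iii) one inequality covers both rules for allocating error among constraints. The proof uses none of the results cited above.

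Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:procedure} recalls the procedure. Section~\ref{sec:validity} contains the proof. Section~\ref{sec:comparison} compares it with the original one, and Section~\ref{sec:conclusion} concludes.

\section{Problem, Notation, and Correct Decision}
\label{sec:problem}

Section~\ref{subsec:notation} describes the data, and Section~\ref{subsec:cd} specifies which decisions count as correct. Both follow \citet{Kim2026}.

\subsection{Problem and Notation}
\label{subsec:notation}

There are $k$ systems and $s$ constraints. Replication $n$ of system $i$ yields an outcome $Y_{i\ell n}\in\{0,1\}$ for each constraint $\ell$.

\begin{assumption}
\label{assump:iid}
For every system $i$, the vectors $(Y_{i1n},\ldots,Y_{isn})$, $n\ge1$, are independent and identically distributed (i.i.d.), with $\Pr(Y_{i\ell n}=1)=p_{i\ell}\in[0,1]$.
\end{assumption}

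The coordinates of one vector may be dependent. Different systems are simulated either independently or with common random numbers (CRN). In the latter case, we allow arbitrary dependence among systems.

Constraint $\ell$ has a finite set $T_\ell\subset(0,1)$ of thresholds, fixed before sampling. For each $h\in T_\ell$, we wish to decide whether system $i$ is feasible, meaning that $p_{i\ell}\le h$. We write $L=\{\ell: T_\ell\neq\emptyset\}$ for the set of constraints to be checked.

\subsection{Correct Decision}
\label{subsec:cd}

Each constraint has an odds-ratio IZ parameter $\theta_\ell>1$. Given $i$, $\ell$, and $h\in T_\ell$, put
\begin{equation}
\label{eqn:ab}
a=p_{i\ell}(1-h)\quad\text{and}\quad b=(1-p_{i\ell})h,
\qquad\text{so that}\qquad a+b\ge\min\{h,1-h\}>0 .
\end{equation}
At threshold $h$, system $i$ is
\begin{equation}
\label{eqn:iz}
\text{\emph{desirable} if } b\ge\theta_\ell\, a,
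\qquad
\text{\emph{unacceptable} if } a\ge\theta_\ell\, b,
\end{equation}
and \emph{acceptable} otherwise. These are the odds-ratio conditions of \citet{Kim2026} with the denominators cleared. Let $T^D_{i\ell}$ and $T^U_{i\ell}$ be the sets of thresholds in $T_\ell$ at which system $i$ is desirable and unacceptable, respectively. The two sets are disjoint, because adding the inequalities in \eqref{eqn:iz} would give $a+b\ge\theta_\ell(a+b)$.

The correct decision event $\CD_{i\ell}$ is the event that system $i$ is declared feasible at every $h\in T^D_{i\ell}$ and infeasible at every $h\in T^U_{i\ell}$. Either answer is allowed at the remaining thresholds. With $\CD_i=\bigcap_{\ell\in L}\CD_{i\ell}$, the probability of correct decision is
\[
{\rm PCD}=\Pr\Bigl(\,\bigcap_{i=1}^k\CD_i\Bigr).
\]

\section{Procedure}
\label{sec:procedure}

We now recall $\BRF^{(1)}$, which is Algorithm~1 of \citet{Kim2026}.

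\paragraph{Setup.}
Given a confidence level $1-\alpha\in(0,1)$, each system receives the error allowance
\begin{equation}
\label{eqn:beta}
\beta=\begin{cases}
1-(1-\alpha)^{1/k} & \text{under independent simulation},\\
\alpha/k & \text{under CRN}.
\end{cases}
\end{equation}
Let $\bar d_\ell\ge|T_\ell|$ be the number of thresholds planned for constraint $\ell$, counting any that are reserved for later passes, and let $c_\ell=\min\{\bar d_\ell,2\}$. The decision maker sets either $\beta_\ell=\beta/(s\,c_\ell)$ for all $\ell\in L$, or $\beta_\ell=\beta/(c_1+\cdots+c_s)$ for all $\ell\in L$. These are choices $(i)$ and $(ii)$ in Equation~(2) of \citet{Kim2026}. Multiplying either one by $c_\ell$ and summing gives
\begin{equation}
\label{eqn:budget}
\sum_{\ell\in L}c_\ell\,\beta_\ell\le\beta .
\end{equation}
For $\ell\in L$, the barrier $H_\ell$ is the least positive integer with
\begin{equation}
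\label{eqn:H}
\frac{1}{1+\theta_\ell^{H_\ell}}\le\beta_\ell .
\end{equation}
(Positivity is implicit in the continuation region $(-H_\ell,H_\ell)$ of the original, and \eqref{eqn:H} forces it whenever $\alpha<1/2$.)

\paragraph{Feasibility check.}
System $i$ is given i.i.d.\ uniform variables $U_{i1},U_{i2},\ldots$ on $(0,1)$, independent of its observations. Under independent simulation, the $k$ collections formed by the observations and uniforms of each system are mutually independent. The $n$th dummy observation for threshold $h$ is the indicator $\mathbb{I}(U_{in}\le h)$. For each $\ell\in L$ and $h\in T_\ell$, the procedure monitors the walk
\begin{equation}
\label{eqn:walk}
S_{i\ell}(r,h)=\sum_{n=1}^{r}\bigl(Y_{i\ell n}-\mathbb{I}(U_{in}\le h)\bigr),\qquad r=0,1,2,\ldots,
\end{equation}
until it first leaves $(-H_\ell,H_\ell)$. System $i$ is declared \emph{feasible} at $h$ if the walk leaves at $-H_\ell$, and \emph{infeasible} if it leaves at $H_\ell$. Sampling from a system ends when all of its decisions have been made. For the analysis, we regard the data as infinite sequences, so that \eqref{eqn:walk} is defined for all $r$.

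\begin{remark}
The original algorithm also stores some statistics for use in later passes. They have no effect on the decisions above. The single-pass procedure $\BRF$ is the special case $\bar d_\ell=|T_\ell|$.
\end{remark}

\section{Statistical Validity}
\label{sec:validity}

We bound the error of one decision in Section~\ref{subsec:single} and deduce the theorem in Section~\ref{subsec:multiple}. While $i$ and $\ell$ are fixed, we write $S$, $H$, and $\theta$ for $S_{i\ell}$, $H_\ell$, and $\theta_\ell$.

\subsection{Single Threshold}
\label{subsec:single}

Exchanging the simulated and dummy observations negates the walk and therefore reverses the decision. The first lemma follows by comparing the probability of a path before and after this exchange.

\begin{lemma}
\label{lem:single}
For any system $i$, constraint $\ell\in L$, and threshold $h\in T_\ell$, a decision is reached almost surely. If the system is desirable or unacceptable at $h$, this decision is wrong with probability at most $\beta_\ell$.
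\end{lemma}

\begin{proof}
The steps of $S(\cdot,h)$ are i.i.d.\ and equal $+1$, $-1$, and $0$ with probabilities $a$, $b$, and $1-a-b$, where $a$ and $b$ are as in \eqref{eqn:ab}. Divide the steps into consecutive blocks of length $2H$. Each block, independently, is all $+1$ or all $-1$ with probability $a^{2H}+b^{2H}>0$, so almost surely some block is. The walk cannot be inside $(-H,H)$ both before and after such a block. Hence a decision is reached.

Call a finite sequence of steps a \emph{run} if its partial sums leave $(-H,H)$ for the first time at the last step. The probability of each decision is the sum of the probabilities of the runs that produce it. Negating all steps is a bijection from the runs ending at $H$ to the runs ending at $-H$. A run ending at $H$ has $j+H$ up steps, $j$ down steps, and $z$ zero steps for some $j,z\ge0$. This run and its negative thus have probabilities $a^Hw$ and $b^Hw$, with the same factor $w=(ab)^j(1-a-b)^z$, where $0^0=1$. Letting $W$ be the sum of these factors over the runs ending at $H$, we obtain
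\[
\Pr(\text{declared infeasible})=a^H\,W,
\qquad
\Pr(\text{declared feasible})=b^H\,W .
\]
By \eqref{eqn:iz}, the correct decision for a desirable or unacceptable system is therefore at least $\theta^H$ times as likely as the wrong one. The probability $q$ of the wrong decision satisfies $\theta^Hq\le1-q$, and \eqref{eqn:H} gives $q\le 1/(1+\theta^H)\le\beta_\ell$.
\end{proof}

\subsection{Multiple Thresholds, Constraints, and Systems}
\label{subsec:multiple}

We can now prove Theorem~2 of \citet{Kim2026}.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{assump:iid}, with either choice of $\beta_\ell$ and with either independent simulation or CRN, $\BRF^{(1)}$ terminates almost surely and satisfies ${\rm PCD}\ge1-\alpha$.
\end{theorem}

\begin{proof}
There are finitely many decisions, so by Lemma~\ref{lem:single} all of them are reached outside a null event, which we discard.

Fix $i$ and $\ell\in L$, and let $F(h)$ be the event that system $i$ is declared feasible at $h\in T_\ell$. If $h<h'$, then $S(r,h')\le S(r,h)$ for all $r$ by \eqref{eqn:walk}. So when $S(\cdot,h)$ arrives at $-H$ without having visited $H$, the walk $S(\cdot,h')$ is at or below $-H$ and has not visited $H$ either. Thus $F(h)\subseteq F(h')$. By definition,
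\begin{equation}
\label{eqn:error}
\CD_{i\ell}^{\,c}
=\Bigl(\bigcup_{h\in T^U_{i\ell}}F(h)\Bigr)\cup\Bigl(\bigcup_{h\in T^D_{i\ell}}F(h)^c\Bigr).
\end{equation}
Each union in parentheses consists of finitely many nested events, so it either has no terms or equals its largest term. Since $T^U_{i\ell}$ and $T^D_{i\ell}$ are disjoint, $\CD_{i\ell}^{\,c}$ is a union of at most $\min\{|T_\ell|,2\}\le c_\ell$ of the terms. Each term has probability at most $\beta_\ell$ by Lemma~\ref{lem:single}. The union bound and \eqref{eqn:budget} yield
\begin{equation}
\label{eqn:system}
\Pr(\CD_i^{\,c})\le\sum_{\ell\in L}c_\ell\,\beta_\ell\le\beta .
\end{equation}

The event $\CD_i$ depends only on the observations and uniforms of system $i$. By \eqref{eqn:beta}, it follows that ${\rm PCD}\ge(1-\beta)^k=1-\alpha$ under independent simulation. Under CRN, the union bound gives ${\rm PCD}\ge1-k\beta=1-\alpha$.
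\end{proof}

\begin{remark}
Inequality \eqref{eqn:system} is the single-system guarantee in Theorem~1 of \citet{Kim2026}. Taking $\bar d_\ell=|T_\ell|$ in \eqref{eqn:system} and in Theorem~\ref{thm:main} gives their Corollaries~1 and~2 for $\BRF$.
\end{remark}

\section{Comparison with the Original Proof}
\label{sec:comparison}

The proof of \citet{Kim2026} consists of two lemmas and two theorems. We keep its use of the shared uniforms to order the walks, and its final passage from one system to $k$ systems. The other steps change as follows.

\paragraph{One threshold.}
Their Lemma~1 takes the absorption probability of the walk from \citet[Section~3.6.1]{TaylorKarlin1994}, a formula that comes from solving a difference equation. It merges the fair and biased branches of the formula, notes that the result is monotone in the odds ratio, and evaluates it at the two boundaries of the IZ. Our Lemma~\ref{lem:single} replaces both the imported formula and these steps. The two decision probabilities share a factor $W$ that is never evaluated, and the IZ condition compares the remaining factors. The values $p_{i\ell}\in\{0,h,1\}$ need no separate treatment.

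\paragraph{Several thresholds.}
Their Lemma~2 orders the events that a decision is \emph{correct}. These events shrink with $h$ on one side of the IZ and grow with $h$ on the other. The lemma treats a single threshold separately and then considers three configurations, the last of which uses two auxiliary thresholds with their own dummy sequences. We order the events that the decision is \emph{feasible}, which grow with $h$ whatever the value of $p_{i\ell}$. Identity \eqref{eqn:error} then covers all configurations at once. This includes some that are not among the three listed there, although the same reasoning extends to them, such as a system that is acceptable at some thresholds and desirable at the rest.

\paragraph{Several constraints.}
Their Theorem~1 carries out one calculation for each allocation rule, each time separating the constraints with one threshold from the others. Here both calculations are the single line \eqref{eqn:system}, which applies to any allocation satisfying \eqref{eqn:budget}.

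\section{Conclusion}
\label{sec:conclusion}

We have given a self-contained proof that $\BRF^{(1)}$ and $\BRF$ attain their nominal confidence level, in the full generality of \citet{Kim2026}. Exchanging the simulated and dummy data shows that a wrong decision is at least $\theta_\ell^{H_\ell}$ times less likely than the correct one. The nesting of decisions leaves at most two such errors to count for each system and constraint, and these fit within the error allowance. Like the original theorem, the result concerns thresholds fixed in advance and makes no claim about the heuristic later passes proposed by those authors.

\end{document}
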